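# Controllability of Spatial Swarm Signaling Networks under Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential rate at which the fraction of driver nodes in a spatial swarm decays with the number of neighbors. The agents form a Poisson process on a torus of dimension $d\ge2$. Each observes its $k$ nearest neighbors, and each link fails independently with a fixed probability $0<p<1$. First the size of the swarm tends to infinity, and then $k$. For equal link weights, and for consensus dynamics, the expected fraction of driver nodes is $\exp(-(c_d(q)+o(1))k)$. Here $q=\max\{p,\,p^2+(1-p)^2\}$, and $c_d$ is a strictly decreasing function given by an explicit equation. For generic weights the rate is $c_d(p)$, provided that $d=2$ or $p\ge1/2$. In every dimension, structural controllability predicts the correct rate for a consensus swarm exactly when $p\ge1/2$, and such a swarm attains its best rate when half of its links fail.

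*Keywords:* exact controllability; swarm signaling networks; nearest-neighbor graphs; rank of random matrices

## 1. Introduction

The number of independent signals needed to steer a linear network depends on what is assumed about its link weights. For generic weights, Liu *et al.* [1] expressed this number through a maximum matching. For prescribed weights, Yuan *et al.* [2] showed that it is the largest geometric multiplicity of an eigenvalue. Cowan *et al.* [3] pointed out that the internal dynamics of the nodes can change the answer completely.

Komareji and Bouffanais [4] raised the question for swarm signaling networks (SSNs), in which every agent observes its $k$ nearest neighbors. In simulations without link failures, they found the two notions of controllability to be consistent. Sun, Kooij and Bouffanais [5] corrected the analytical formula of [4] and allowed a fraction $p$ of the links to fail. They obtained a fraction $n_D\approx e^{-(1-p)k}$ of driver nodes for large $k$. That calculation describes a locally tree-like network with generic weights. A swarm in physical space is strongly clustered, and agents running a consensus protocol give all their neighbors the same weight.

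To our knowledge, no existing result determines the decay rate in this spatial setting. The rank formulas of Bordenave *et al.* [6] and Coja-Oghlan *et al.* [7] concern tree-like networks. Beringer and Timár [8] studied the convergence of the matching ratio under local convergence. Balister *et al.* [9] bounded the connectivity threshold of the directed nearest-neighbor graph. Nyberg *et al.* [10] and Dettmann and Knight [11] showed that nodes with identical neighborhoods create multiple eigenvalues in geometric graphs, which gives lower bounds on the number of driver nodes. The main difficulty is a matching upper bound, valid for all eigenvalues and accurate on an exponentially small scale.

We proceed in three steps. We first find the exponential order of the generating function of the in-degree. We then obtain the rate for generic weights, when $d=2$ or $p\ge1/2$. Our main result gives the rate for equal weights and for consensus dynamics, for all $d\ge2$ and $0<p<1$. It has a transition at $p=1/2$.

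The transition reflects a competition between zero columns and equal columns. The same competition governs the singularity of dense matrices with independent entries, as shown by Tikhomirov [12] and Jain *et al.* [13]. Our rank argument combines the row-by-row exposure of Komlós [14] with a Peierls-type count of boundaries. Its main new step is an induction that alternates between left and right null vectors. The radial configuration in Appendix A, and the closest-pair and reflection estimates in Appendix B, adapt ideas from [9].

## 2. Controllability of spatial SSNs and driver nodes

### 2.1 The network and its dynamics

The agents form a Poisson process of intensity $k$ on a cubical $d$-dimensional torus of volume $N/k$, so that there are $N$ agents on average. Each agent $x$ has a *link* to each of its $k$ nearest neighbors. Independently, each link *fails* with probability $p$ and is otherwise *alive*.

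Let $\mathbf A_{xy}=1$ if there is an alive link from $x$ to $y$, and $\mathbf A_{xy}=0$ otherwise. We study

$$\dot{\mathbf z}(t)=\mathbf M\mathbf z(t)+\mathbf B\mathbf u(t)$$

for three choices of $\mathbf M$:

- **Generic weights.** $\mathbf M=\mathbf W$ is obtained by multiplying the entries of $\mathbf A$ by independent uniform variables on $[1,2]$.
- **Equal weights.** $\mathbf M=\mathbf A$.
- **Consensus.** $\mathbf M=\mathbf A-\mathbf D$, where $\mathbf D$ is the diagonal matrix of the row sums of $\mathbf A$.

### 2.2 Driver nodes

As in [1, 2], the number $N_D$ of driver nodes counts independent inputs. It is the least number of columns of a matrix $\mathbf B$ that makes the system controllable. By [2],

$$N_D=\max_{\lambda\in\mathbb C}\dim\ker(\mathbf M-\lambda).\tag{1}$$

For generic weights, $N_D$ is the number of nodes left unmatched by a maximum matching, or $1$ if there are none [1]. The size of a maximum matching is the generic rank [15], so almost surely

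$$N_D=\max\{1,\dim\ker\mathbf W\}.\tag{2}$$

Reversing all links, that is, transposing $\mathbf M$, changes neither formula.

We write $n_D$ for any limit point of $\mathbb EN_D/N$ as $N\to\infty$. Our estimates hold for all such limit points. All other asymptotic notation refers to $k\to\infty$ with $d$ and $p$ fixed.

## 3. Generating function of the in-degree

Let $k_{\rm in}$ be the number of links, failed or alive, pointing to an agent added at the origin of the Poisson process on $\mathbb R^d$. Put $G_{\rm in}(q)=\mathbb E\,q^{k_{\rm in}}$. A Poisson in-degree, as assumed in [4, 5], would give $e^{-(1-q)k}$.

Let $B_0$ be the unit ball, and let $F_*(y)$ be the fraction of unit vectors $\theta$ with $|y-\theta|<1$. For a set $E$, the function $q^{1_E}$ equals $q$ on $E$ and $1$ elsewhere. For $0\le q<1$, define $c_d(q)$ as the unique positive solution $c$ of

$$\int_{\mathbb R^d}q^{1_{B_0}}\big(e^{cF_*}-1\big)\,dy=(1-q)|B_0|.\tag{3}$$

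The left side increases with both $c$ and $q$, so $c_d$ is strictly decreasing. At $c=\log(1/q)$, the left side minus the right side is

$$\int\big(e^{c(F_*-1_{B_0})}-1\big)\ge c\int(F_*-1_{B_0})=0 .$$

Hence

$$c_d(q)\le\log(1/q).\tag{4}$$

In the plane, $F_*(y)=\pi^{-1}\arccos(|y|/2)$ for $|y|\le2$, and Eq. (3) becomes

$$2qe^{c/2}+(1-q)\Big(1+\frac{\sqrt3\,c}{2\pi}\Big)e^{c/3}=2+\frac{c^2}{\pi^2}.\tag{5}$$

In particular $c_2(0)=1.3870\ldots$, whose reciprocal is the constant $0.7209\ldots$ in the lower bound of [9].

**Theorem 3.1.** *Let $d\ge2$ and $0<q<1$, and assume that $d=2$ or $q\ge1/2$. Then*

$$G_{\rm in}(q)=\exp\big(-(c_d(q)+o(1))k\big).$$

Appendix A contains the proof.

## 4. Spatial SSNs with random link failures

### 4.1 Fraction of driver nodes for generic weights

**Theorem 4.1.** *Let $d\ge2$ and $0<p<1$, and assume that $d=2$ or $p\ge1/2$. For generic weights,*

$$n_D=\exp\big(-(c_d(p)+o(1))k\big).$$

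By Theorem 3.1, this is the exponential order of the fraction of agents that nobody observes.

### 4.2 Fraction of driver nodes for equal weights and consensus

With equal weights there is a second obstruction, namely two nearby agents that are observed by exactly the same agents. An agent with links to both treats them alike with probability $p^2+(1-p)^2$. Our main theorem says that these two obstructions determine the rate.

**Theorem 4.2.** *Let $d\ge2$ and $0<p<1$, and put $q=\max\{p,\,p^2+(1-p)^2\}$. Both for equal weights and for consensus dynamics,*

$$n_D=\exp\big(-(c_d(q)+o(1))k\big).$$

Theorems 4.1 and 4.2 are proved in Appendix C, using a geometric estimate from Appendix B.

**Corollary 4.3.** *Let $d\ge2$ and $0<p<1$. If $p\ge1/2$, all three dynamics have the same rate. If $p<1/2$, then $n_D$ for equal weights or consensus exceeds $n_D$ for generic weights by a factor exponential in $k$. The rate in Theorem 4.2 has its unique maximum at $p=1/2$.*

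*Proof.* We have $q=p$ for $p\ge1/2$, and $q>1/2$ for $p\ne1/2$. Deleting links cannot enlarge a maximum matching. So for $p<1/2$, generic weights give $n_D\le\exp(-(c_d(1/2)-o(1))k)$. The claims follow because $c_d$ is strictly decreasing. ∎

**Table 1.** Decay rates of $n_D$ in the plane. The last two columns are solutions of Eq. (5).

| $p$ | Tree-like model [5] | Generic weights | Equal weights or consensus |
|---|---|---|---|
| 0.1 | 0.90 | 1.19 | 0.19 |
| 0.2 | 0.80 | 1.02 | 0.35 |
| 0.5 | 0.50 | 0.57 | 0.57 |
| 0.8 | 0.20 | 0.21 | 0.21 |

## 5. Conclusion

For large $k$ and fixed $0<p<1/2$, a spatial consensus swarm needs exponentially more driver nodes than maximum matching predicts. In this range link failures help, because they distinguish agents that would otherwise have the same observers. For $p\ge1/2$, unobserved agents determine the rate, and maximum matching predicts it correctly.

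We have not determined the subexponential factors, or the rate for generic weights when $d\ge3$ and $p<1/2$. The spatial version of the bi-modal model of [5] also remains open.

## Appendix A

This appendix proves Theorem 3.1. Let $\mu_k=k^{-1}\sum_x\delta_x$, where $x$ runs over the Poisson process of intensity $k$ on $\mathbb R^d$. Put

$$H(\mu)=\int(\rho\log\rho-\rho+1)\,dy$$

if $\mu$ has a density $\rho$, and $H(\mu)=\infty$ otherwise. We use the standard large deviation bound for Poisson measures [16, 17]. In the vague topology $H$ has compact level sets, and

$$\limsup k^{-1}\log\mathbb P(\mu_k\in C)\le-\inf_CH\qquad\text{for closed }C.\tag{6}$$

We also use Young's inequality,

$$\rho\log\rho-\rho+1\ge g\rho-(e^g-1)\qquad(g\in\mathbb R).\tag{7}$$

Angle brackets denote averages over independent uniform unit vectors. For a measurable function $R$ on the unit sphere, put

$$E_R=\{s\theta:0\le s<R(\theta)\},\qquad B_\theta=B(R(\theta)\theta,R(\theta)).$$

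In the following lemma and its proof, volume is normalized so that $|B_0|=1$.

**Lemma A.1.** *Let $0\le q<1$, with $d=2$ or $q\ge1/2$, and let $c=c_d(q)$. Put $K=1.85$ if $d=2$, and $K=2$ otherwise. Let $R\ge1$ and $E=E_R$. Then*

$$\int q^{1_E}(e^{cF}-1)\le(1-q)|E|\tag{8}$$

*holds in each of the following cases:*

1. *$|E|\ge K$ and $F=1_{B_\theta}$, where $R(\theta)=1$.*
2. *$|E|\le K$ and $F=\langle\varphi(\theta)1_{B_\theta}\rangle$, where $\varphi=\kappa R^{-d}$ and $\kappa=1/\langle R^{-d}\rangle$.*

*Proof of case 1.* Let $\ell=|B(\theta,1)\setminus B_0|$. Since $E\supseteq B_0$, it suffices to show that

$$K(q):=\frac{(e^c-1)(q+(1-q)\ell)}{1-q}\le K .$$

For $d\ge3$, Eq. (4) gives $K(q)\le1/q\le2$.

For $d=2$, note that $\int q^{1_{B_0}}F_*=q+(1-q)\ell$. By Eq. (3), $1/K(q)$ is therefore the average of

$$\frac{e^{cF_*}-1}{F_*\,(e^c-1)}$$

with weight $q^{1_{B_0}}F_*$. This ratio increases with $F_*$ and decreases with $c$. Raising $q$ lowers $c$ and moves weight to $B_0$, where $F_*$ is largest. Hence $K(q)\le K(0)$. Since $\ell=\frac13+\frac{\sqrt3}{2\pi}=0.6089\ldots$, we have $K(0)<3.01\cdot0.609<1.85$.

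*Proof of case 2.* We have $\langle\varphi\rangle=1$ and $\varphi\le\kappa\le\langle R^d\rangle\le K$. Put $\chi=\langle(\varphi-1)^2/\varphi\rangle$. Then

$$|E|=\kappa(1+\chi),\qquad\langle(\varphi-1)^2\rangle\le K\chi,\qquad\langle(\log\varphi)^2\rangle\le\chi .$$

Let $b$ be the angle between unit vectors $\theta$ and $\psi$, and let $\Phi=\Phi(b)$ be the normalized measure of a cap of angular radius $b$. Put

$$a=(2\cos b)_+^d,\qquad r=\varphi(\theta)/\varphi(\psi).$$

Note that $\langle a\rangle=1$. Let $U$ and $U'$ be $c$ times the integrals of $\varphi$ over the caps of radius $b$ around $\psi$ and $\theta$, respectively. Both $e^U$ and $e^{U'}$ are at most $w=\exp(c\min\{1,K\Phi\})$.

The point $s\psi$ lies in $B_\theta$ exactly when $s^d<aR(\theta)^d$. Accumulate these directions $\theta$ in order of increasing $b$. The mass accumulated by angle $b$ is at most $U/c$, so the fundamental theorem of calculus gives

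$$e^{cF(s\psi)}-1\le c\,\big\langle\varphi(\theta)\,e^U\,1\{s^d<aR(\theta)^d\}\big\rangle_\theta .\tag{9}$$

Integration in polar coordinates yields

$$\int q^{1_E}(e^{cF}-1)\le c\kappa\,\big\langle e^U\big(qa+(1-q)(a-r)_+\big)\big\rangle .\tag{10}$$

For $R\equiv1$ these are equalities, so Eq. (3) reads

$$c\,\big\langle e^{c\Phi}\big(qa+(1-q)(a-1)_+\big)\big\rangle=1-q.\tag{11}$$

We symmetrize in $\theta$ and $\psi$, using

$$\begin{aligned}e^U(a-r)_++e^{U'}(a-1/r)_+\le{}&(e^U+e^{U'})(a-1)_++1_{\{a>1\}}\big(e^{U/2}-e^{U'/2}\big)^2\\&+w\big(e^{-|\log a|}-e^{-|\log r|}\big)_+ .\end{aligned}\tag{12}$$

To check this, assume by symmetry that $r\ge1$. The case $a\le1$ is immediate. For $a>1$, put $u=\min\{r,a\}$. The left side equals

$$e^U(a-u)+e^{U'}(a-1/u)+e^{U'}(1/u-1/r),$$

and Eq. (12) follows from $ue^U+e^{U'}/u\ge2e^{(U+U')/2}$.

Given $b$, both $U$ and $U'$ have mean $c\Phi$. By Cauchy–Schwarz, their variance is at most $v=c^2\Phi^2K\chi$. By Taylor's theorem, the conditional mean of $e^U$ is at most $e^{c\Phi}+wv/2$, and that of $(e^{U/2}-e^{U'/2})^2$ is at most $wv$. The last term of Eq. (12) is at most

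$$we^{-|\log a|}\Big[\big(|\log\varphi(\theta)|-\tfrac12|\log a|\big)_++\big(|\log\varphi(\psi)|-\tfrac12|\log a|\big)_+\Big].$$

Combining these bounds with Eqs. (10) and (11), we obtain

$$\int q^{1_E}(e^{cF}-1)\le(1-q)\kappa\,\big[1+C_1\chi+\langle\Theta(|\log\varphi|)\rangle\big],$$

where

$$C_1=\frac{c^3K}{2(1-q)}\langle a\Phi^2w\rangle,\qquad\Theta(z)=c\,\big\langle we^{-|\log a|}\big(z-\tfrac12|\log a|\big)_+\big\rangle .$$

It remains to show that $C_1\le0.35$ and $\Theta(z)\le0.64z^2$, since the bracket is then at most $1+\chi$. We use $\int(z-|t|/2)_+\,dt=2z^2$.

*Dimension $d\ge3$.* By Eq. (4), $c\le\log2$, $c/(1-q)\le2\log2$ and $w\le2$. Also $\Phi\le1/2$ wherever $a>0$. Thus $C_1\le(\log2)^3<0.35$. The density of $\cos b$ is at most $\sqrt{d/(2\pi)}$, so that of $\log a$ is at most $(2\pi d)^{-1/2}$. Hence $\Theta(z)\le4\log2\,(6\pi)^{-1/2}z^2\le0.64z^2$.

*Dimension $d=2$.* Here $\Phi=b/\pi$, $c/\pi<0.442$ and $w\le e^{0.82b}$, which is less than $3.63$ for $b\le\pi/2$. Eq. (3) gives $c/(1-q)\le1/\ell<1.643$. Since $\int_0^{\pi/2}4b^2\cos^2b\,db=\pi^3/12-\pi/2<1.014$,

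$$C_1\le\frac{1.643\cdot1.85\cdot0.442^2\cdot3.63\cdot1.014}{2\pi}<0.35 .$$

For $b\ge\pi/12$ we substitute $t=\log a$, so that $|dt|=2\tan b\,db$. The resulting weight $e^{0.82b-|\log a|}/(2\tan b)$ is below $0.69$. Indeed, on $[\pi/12,\pi/3]$ it equals $e^{0.82b}/(4\sin2b)$, which is log-convex with endpoint values below $0.62$ and $0.69$. On $[\pi/3,\pi/2)$ it decreases.

For $b<\pi/12$ we have $we^{-|\log a|}<1/3$ and $(z-\frac12\log a)_+\le(z-\frac12)_+\le z^2/2$. Altogether, $\Theta(z)\le0.442\,(1.38+\pi/72)z^2\le0.64z^2$. ∎

**Upper bound in Theorem 3.1.** Put $E(\mu)=\{x:\mu(\overline B(x,|x|))<1\}$. Every agent in $E(\mu_k)$ links to the origin, so $k_{\rm in}\ge k\mu_k(E(\mu_k))$.

The mass of a closed ball is jointly upper semicontinuous in the ball and the measure. Hence $E(\mu)$ is open and $\mu\mapsto\mu(E(\mu))$ is lower semicontinuous. By Eq. (6) and Varadhan's upper bound [17, Lemma 4.3.6], it suffices to prove

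$$H(\mu)+\log(1/q)\,\mu(E(\mu))\ge c.\tag{13}$$

Suppose the left side is finite. Then $\mu$ has a density, and by Eq. (7) every set of infinite volume has infinite mass. The balls $B(s\theta,s)$ increase with $s$ to a half-space. Therefore $E:=E(\mu)$ has finite volume and equals $E_R$ for a finite function $R$ that attains a positive minimum. Moreover, $\mu(B_\theta)\ge1$ for every $\theta$.

Eq. (8) is invariant under scaling. So Lemma A.1 provides a mixture $F$ of the indicators $1_{B_\theta}$ with $\int(q^{1_E}e^{cF}-1)\le0$. Integrating Eq. (7) with $g=cF+(\log q)1_E$ gives Eq. (13), because $\int F\,d\mu\ge1$.

**Lower bound in Theorem 3.1.** Let $\mu_*$ have density

$$\rho_*(y)=q^{1\{|y|<r_*\}}e^{cF_*(y/r_*)},$$

where $r_*$ is chosen so that the balls $B(r_*\theta,r_*)$ have mass $1$. By Eq. (3), $\int(\rho_*-1)=0$. Hence

$$H(\mu_*)+\log(1/q)\,\mu_*(B(0,r_*))=c .$$

Let $\mathbb Q$ be the law of the Poisson process of intensity $k\rho_*$. Let $o'$ be the agent nearest to the origin. Under $\mathbb Q$, we have $o'\to0$, $\mu_k\to\mu_*$ and $k^{-1}\log(d\mathbb Q/d\mathbb P)\to H(\mu_*)$ in probability.

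The mass $\mu_*(B(x,|x|))$ is strictly increasing in $|x|$, and masses converge uniformly over bounded families of balls. So for every $\varepsilon>0$ the following holds with $\mathbb Q$-probability tending to one. The agents $0$ and $o'$ link to each other, all other agents with $|x|<r_*-\varepsilon$ link to both, and no agent with $|x|>r_*+\varepsilon$ links to either. For distant $x$, use an internally tangent ball of radius $r_*+\varepsilon/2$.

Let $k'$ be the number of other agents that link to exactly one of $0$ and $o'$. Changing the measure back and letting $\varepsilon\to0$, we obtain, for every fixed $0<\gamma\le1$,

$$\mathbb E\big[q^{k_{\rm in}}\gamma^{k'};\ 0\text{ and }o'\text{ link to each other}\big]\ge e^{-(c+o(1))k}.\tag{14}$$

Taking $\gamma=1$ completes the proof of Theorem 3.1. ∎

## Appendix B

We bound the cost of a configuration in which one part of the swarm does not observe the rest. A *cut* of $\mu$ is a pair of nonempty closed sets $S,T$ such that $S\cup T$ carries $\mu$ and

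$$\mu(B(x,|x-y|))\ge1\qquad\text{for all }x\in T,\ y\in S .$$

**Lemma B.1.** *If $d\ge2$ and $\mu$ has a cut, then $H(\mu)\ge\log2$. If moreover $d=2$, then $H(\mu)\ge c_2(0)$.*

*Proof.* Assume that $H(\mu)<\infty$. The set $E=\mathbb R^d\setminus(S\cup T)$ has volume at most $H(\mu)$. For $x\in T$, the open ball $B^x=B(x,\operatorname{dist}(x,S))$ misses $S$ and has mass at least $1$. For any mixture $F$ of the indicators of these balls and any $c>0$, Eq. (7) gives

$$H(\mu)\ge c+|E|-\int_T(e^{cF}-1).$$

To prove $H(\mu)\ge c$, it therefore suffices to find a mixture with

$$\int_T(e^{cF}-1)\le|E|.\tag{15}$$

Eq. (7) with $g=(H(\mu)+1)1_B$ bounds from below the volume of any ball $B$ of mass at least $1$. Thus $\operatorname{dist}(S,T)>0$. Since Eq. (15) is invariant under scaling, we may take $\operatorname{dist}(S,T)=1$.

Every point at distance $1/2$ from $S$ is the center of a ball of radius $1/2$ in $E$. These points therefore form a bounded set. The exterior of a large ball is connected, so one of $S$ and $T$ is bounded.

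The unit half-balls beyond two opposite extreme points of the bounded set lie in $E$. Also, some $x_0\in T$ is at distance exactly $1$ from $S$. Hence $F=1_{B^{x_0}}$ satisfies Eq. (15) with $c=\log2$. From now on, let $d=2$ and $c=c_2(0)$.

*Suppose that $T$ is bounded.* Choose $x_i\in T$ on each of the four sides of its bounding rectangle. The reflection of $B^{x_i}\cap T$ in the corresponding side lies in $B^{x_i}$, and hence in $E$ up to a null set. The four reflections are disjoint up to null sets, so $|E|\ge4\min_i|B^{x_i}\cap T|$. Since $e^c-1<4$, Eq. (15) follows.

*Suppose that $S$ is bounded.* We have $|B^{x_0}\cap T|\le\pi\ell$. So $F=1_{B^{x_0}}$ works unless $|E|<1.85\pi$, which we now assume.

Choose coordinates in which a diameter of $S$ has endpoints $o_\pm=(\pm\tau,0)$. Then $S$ lies in the strip $|y_1|\le\tau$. For $\pm\theta_1>0$, let $x_\theta=o_\pm+R(\theta)\theta$ be the first point of $T$ on the ray from $o_\pm$ in direction $\theta$. Then $R\ge1$, and the part of $E$ outside the strip has area at least $\pi\langle R^2\rangle$. In particular, $R$ is finite almost everywhere.

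Consider a vertical line in the strip, at distance $t<1$ from the nearer edge, and put $\sigma=\sqrt{1-t^2}$. On this line, $T$ avoids the segment $|y_2|<\sigma$. The line meets $E$ in length at least $2\sigma$. Indeed, if it misses $S$, this segment lies in $E$. Otherwise the unit segments above and below $S$ do.

Since $4\int_0^u\sigma\,dt\ge\pi u$ for $u\le1$, we get $\langle R^2\rangle+\min\{\tau,1\}<1.85$. Hence $\tau<1$ and, in the notation of Lemma A.1, $\kappa\le1.85-\tau$.

Let $F$ be the mixture of the balls $B^{x_\theta}$ with weights $\varphi(\theta)$. Let $F_0$ be the function in case 2 of Lemma A.1. Let $\Pi(y)$ be $y$ minus its nearest point in $[o_-,o_+]$. The map $\Pi$ is 1-Lipschitz and sends $x_\theta$ to $R(\theta)\theta$, so $F\le F_0\circ\Pi$. By Lemma A.1 with $q=0$, the part of $T$ outside the strip contributes at most $\pi\langle R^2\rangle$ to the left side of Eq. (15).

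Inside the strip, use Eq. (9) and the inequality $2R\cos b-\sigma\le R^2\cos^2b/\sigma$. Each vertical half-line contributes at most

$$\frac{c\kappa}{\pi\sigma}\int_0^{\pi/2}e^{0.82b}\cos^2b\,db\le\frac{0.442\cdot1.2\,\kappa}{\sigma}\le\frac{\kappa}{1.85\,\sigma}\le\frac{1-\tau^2/2}{\sigma}.$$

Write $\tau=\sin\gamma$. Since $\tan\gamma\ge\gamma$,

$$\int_0^\tau\sigma\,dt=\frac{\gamma+\sin\gamma\cos\gamma}2\ge\gamma\Big(1-\frac{\tau^2}2\Big)=\Big(1-\frac{\tau^2}2\Big)\int_0^\tau\frac{dt}\sigma .$$

So the strip contributes at most $4\int_0^\tau\sigma\,dt$, which does not exceed the area of $E$ in the strip. This proves Eq. (15). ∎

## Appendix C

We prove Theorems 4.1 and 4.2 together. Let $q=p$ for generic weights, and $q=\max\{p,p^2+(1-p)^2\}$ otherwise. Put $c=c_d(q)$. In every case considered, $d=2$ or $q\ge1/2$. Thus Theorem 3.1 applies and $c<2$. By Eq. (4) and Lemma B.1, every measure with a cut has $H\ge c$.

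### C.1 Lower bounds

The events below depend on an almost surely bounded neighborhood of a typical agent. Their probabilities on the torus therefore converge to those on $\mathbb R^d$.

If no alive link points to $y$, then the coordinate vector $e_y$ is an eigenvector of $\mathbf M$, with eigenvalue in $\{0,-1,\dots,-k\}$. Eq. (1) gives $n_D\ge G_{\rm in}(p)/(k+1)$. This is the required bound when $q=p$.

Now let $q=p^2+(1-p)^2$, with equal weights or consensus. Call $y$ and $y'$ *twins* if no alive link joins them, they have equally many alive outgoing links, and $\mathbf A_{xy}=\mathbf A_{xy'}$ for all other $x$. Then $e_y-e_{y'}$ is an eigenvector, again with eigenvalue in $\{0,-1,\dots,-k\}$. So $N_D$ is at least the number of agents that have a twin, divided by $2(k+1)$.

Given the positions, and given that $0$ and $o'$ link to each other, they are twins with probability at least $p^2k^{-1}q^{k_{\rm in}}p^{k'}$. The required bound follows from Eq. (14).

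### C.2 Good tiles

We work on $\mathbb R^d$ and fix $\lambda\in\mathbb C$. All estimates are uniform in $\lambda$. Put

$$m=\lceil\log\log k\rceil,\qquad L=m\lceil e^{2k}\rceil,\qquad\Delta=k/m^{2d+1},\qquad h=k^{0.9}.$$

Divide a cubical *box* of side $L$ into *tiles* of side $m$, and each tile into $m^{2d}$ *cells* of side $1/m$. A cell is *heavy* if it contains at least $\Delta$ agents. Distances between tiles are maximum-norm distances in the lattice of tiles, and $t^{(j)}$ is the union of the tiles within distance $j$ of $t$. The *core* is the box without its ten outer layers of tiles.

The box is *regular* if the following hold inside it:

- Every ball of diameter $m$ contains more than $k+1$ agents.
- Every ball of radius $\sqrt d/m$ contains at most $k$ agents.
- Every tile contains between $km^d/2$ and $2km^d$ agents.

Poisson tail bounds, applied to $e^{O(k)}$ grid cubes, show that the box is irregular with probability $e^{-\omega(k)}$. In a regular box every tile contains a heavy cell. Outside the outermost layer of tiles, any two agents in one cell link to each other, and every link to or from an agent is shorter than $m$.

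A *null vector* is a nonzero, finitely supported, right or left null vector of $\mathbf M-\lambda$. For a right null vector, the *equation at $x$* is row $x$, and its *terms* are the agents to which $x$ links. For a left null vector it is column $x$, and its terms are the agents that link to $x$. Terms are defined before the failures take place.

A cell $Q$ *sees* a cell $Q'$ if, for each $x\in Q$, every agent of $Q'$ other than $x$ is a term of the equation at $x$. A tile $t$ within distance $2$ of the core is *good* if the following hold for both sides, right and left. Otherwise it is *bad*.

- **(G1)** Let $\mathcal Y$ be any family of nonempty cells in $t^{(3)}$, and let $\mathcal Z$ consist of the heavy cells in $t^{(3)}$ outside $\mathcal Y$. If both families have a member in $t^{(2)}$, then some cell of each family sees some cell of the other.
- **(G2)** No null vector that is nonzero somewhere in $t$ has at most $s=5^dk/m$ nonzero entries in $t^{(2)}$.

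**Lemma C.1.** *The probability that the box is regular and a given tile is bad is at most $e^{-(c-o(1))k}$.*

*Proof.* Suppose that (G1) fails. Some point $z\in t^{(2)}$ is equidistant from $\bigcup\mathcal Y$ and $\bigcup\mathcal Z$. At the cost of a factor $O(m^d)$, fix the unit cube containing $z$ and translate it to the origin. Let $\mathcal A_k$ be the resulting set of measures $\mu_k$.

Let $\mu$ be a subsequential limit of measures $\mu_k\in\mathcal A_k$, with $H(\mu)<\infty$. Only $O(k/m)$ agents of $t^{(3)}$ lie outside the two families, and the translates of $t^{(3)}$ exhaust $\mathbb R^d$. The distance from $z$ to the families stays bounded, since otherwise $\mu=0$. Along a further subsequence, the two unions converge to nonempty closed sets that together carry $\mu$.

We may name these sets $T$ and $S$ so that any $x\in T$ and $y\in S$ are limits of distinct agents $x_k,y_k$ with no link from $x_k$ to $y_k$. The ball $B(x_k,|x_k-y_k|)$ contains at least $k$ agents. So $S,T$ is a cut of $\mu$, and $H(\mu)\ge c$.

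Apply Eq. (6) to the closure of $\bigcup_{k\ge j}\mathcal A_k$ and let $j\to\infty$. Since $H$ has compact level sets, (G1) fails with probability at most $e^{-(c-o(1))k}$.

For (G2), condition on regular positions. Fix the side, an agent $v\in t$ at which the vector is nonzero, and its support $S$ in $t^{(2)}$. There are $e^{O(k\log m/m)}=e^{o(k)}$ choices of $S$.

Consider the equations at agents outside $S$ that have $v$ as a term. They are independent, and the diagonal of $\mathbf M-\lambda$ does not enter them. A fixed $g\in\mathbb C^S$ with $g(v)\ne0$ satisfies any one of them with probability at most $q$:

- With generic weights, the link involving $v$ must fail.
- With unit weights and exactly one nonzero term, that link must also fail.
- With unit weights and at least two nonzero terms, condition on all links except two of these. The state of either link then determines the required state of the other. The probability is at most $p^2+(1-p)^2$.

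Expose these equations one at a time. As long as the solution space in $\mathbb C^S$ contains a vector with $g(v)\ne0$, each equation leaves it unchanged with conditional probability at most $q$. Its dimension can drop at most $s$ times, and there are $e^{o(k)}$ choices for the times at which it does.

The number of equations is at least $k_{\rm in}(v)-s$ on the right side and at least $k-s$ on the left. So (G2) fails with conditional probability at most

$$e^{o(k)}\sum_{v\in t}\big(q^{k_{\rm in}(v)}+q^k\big).$$

By the Mecke formula, the sum has expectation $km^d(G_{\rm in}(q)+q^k)$. Theorem 3.1 and Eq. (4) finish the proof. ∎

### C.3 Null vectors cannot avoid the bad tiles

Call a null vector *clean* if it is supported in the core and vanishes on $t^{(2)}$ for every bad tile $t$.

**Lemma C.2.** *The probability that the box is regular and has a clean null vector is $e^{-\omega(k)}$.*

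*Proof.* Condition on regular positions. Among all clean null vectors, right and left, choose one, $f$, whose support meets the fewest tiles. Equations and terms now refer to the side of $f$.

*Step 1: walls.* Call a cell *rough* if, for every $\alpha\in\mathbb C$, more than $h$ of its agents have $f\ne\alpha$. Otherwise call it *flat*. Give all rough cells one common color. Color each heavy flat cell by the value that $f$ takes at all but at most $h$ of its agents. Leave the remaining cells uncolored.

A tile $t$ is a *wall* if $t^{(2)}$ contains two colors. It is *inner* if it lies in the box and all colored cells in $t^{(2)}$ are rough. Walls and inner tiles lie within distance $2$ of the support, so they are good. Every neighbor of an inner tile is inner or a wall.

There is at least one wall. Otherwise all colored cells in the box would have the color $0$ of the outer layers. Every cell would then contain at most $\Delta$ points of the support, contrary to (G2). Let $n\ge1$ be the number of walls.

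*Step 2: the inner equations are independent.* Let $I$ be the set of agents in inner tiles. Every inner tile meets the support of $f$. Among the tiles meeting the support, one with largest first coordinate is not inner.

A linear dependence among the equations at $I$ would thus be a clean null vector of the opposite side that meets fewer tiles. By the choice of $f$, these equations are linearly independent.

*Step 3: the walls supply surplus equations.* Call $x$ *strong* for a vector $g$ if, for every $\alpha\in\mathbb C$, at least $h-1$ terms of the equation at $x$ have $g\ne\alpha$. If a cell sees a rough cell, all its agents are strong for $f$. The same holds if a heavy flat cell sees a heavy flat cell of another color, because it also sees itself.

Call a cell *free* if it is rough or lies in $t^{(1)}$ for an inner tile $t$. Let $J_0$ be the set of agents outside $I$ that lie in free cells. These agents lie in walls, and all of them are strong for $f$. For rough cells this is immediate. Any other nonempty free cell $Q$ sees a heavy cell, by (G1) with $\mathcal Y=\{Q\}$. That heavy cell lies in $t^{(2)}$ and is therefore rough.

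For each wall $t$, choose a flat color $\alpha$ occurring in $t^{(2)}$. Apply (G1) with $\mathcal Y$ the family of cells in $t^{(3)}$ that have other colors. We find a heavy flat cell in $t^{(3)}$ that sees a cell of another color. It is not free, and its agents are strong for $f$. Let $J_1$ be the set of agents in the cells so obtained. Then

$$J_1\cap(I\cup J_0)=\emptyset,\qquad|J_1|\ge n\Delta/7^d .$$

Let $\Lambda$ consist of $I$ and all agents in tiles within distance $4$ of a wall. The equations at $I\cup J_0\cup J_1$ involve only $\Lambda$. In each non-free cell meeting $\Lambda$, mark at most $h$ agents so that $f$ is constant on the others.

Let $V$ be the space of vectors on $\Lambda$ that are constant on the unmarked part of each non-free cell. It contains the restriction of $f$, and

$$\dim V\le|I|+|J_0|+O(nm^{2d}h).$$

The equations at $I$ involve only free cells, so they remain independent on $V$.

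Using the positions alone, *reserve* $\lceil k^{0.8}\rceil$ agents in every cell, or all its agents if it has fewer. Let $X$ be the set of reserved agents in tiles within distance $4$ of a wall. Then $|X|=O(nm^{2d}k^{0.8})$.

Impose on $V$ first the equations at $I\setminus X$, and then those at $J=(J_0\cup J_1)\setminus X$ in a fixed order. After the first stage the dimension is at most $|J_0|+O(nm^{2d}h)$. Since $m^{2d}h=o(\Delta)$, at least $n\Delta/8^d$ equations of the second stage leave the solution space unchanged. At every step, that space contains a vector for which the current agent is strong, namely $f|_\Lambda$.

*Step 4: counting.* Call the walls, the inner tiles, the free cells, the marked agents and $J_1$ the *pattern* of $f$. There are $e^{O(nk)}$ choices of $n$ walls, because the box has $e^{O(k)}$ tiles.

The inner tiles form a union of components of the complement of the walls. They are therefore determined by which neighbors of walls are inner. All remaining data are subsets of $O(nkm^d)$ agents or cells near the walls. Hence there are $e^{O(nkm^d)}$ patterns with $n$ walls.

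*Step 5: the probability of a pattern.* Fix a side and a pattern, and expose the equations in the order above. Call the step at $x\in J$ a *miss* if the current solution space contains a vector $g$ for which $x$ is strong, and the equation at $x$ leaves that space unchanged.

We use the Kolmogorov–Rogozin inequality [18]. For independent Bernoulli variables $\xi_i$ with parameters $p_i$, and nonzero $a_i\in\mathbb C$,

$$\sup_z\mathbb P\Big(\sum a_i\xi_i=z\Big)\le C\Big(\sum\min\{p_i,1-p_i\}\Big)^{-1/2}.\tag{16}$$

The complex case follows from the real case by projecting onto a generic line.

Except for left null vectors of the consensus matrix, the equations are independent. Choose $g$ using the past only, and condition on the weights in the current equation. The link variable of a term $y$ has coefficient $g(y)-g(x)$ for consensus, and a nonzero multiple of $g(y)$ otherwise. At least $h-1$ coefficients are nonzero. By Eq. (16), a miss has conditional probability at most $k^{-1/4}$ for large $k$.

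For left null vectors of the consensus matrix, first condition on $\mathbf D$. Given also the earlier columns, the link variables in the current column are independent, since they belong to different rows. The parameter of each is the proportion of alive links among the unexposed links of its row. In this case we count a miss only if all but $h/3$ of these parameters lie in $[k^{-0.3},1-k^{-0.3}]$. This condition is determined by the past, and Eq. (16) again gives the bound $k^{-1/4}$.

The extra condition holds for all patterns and all steps, outside one event of probability $e^{-\omega(k)}$. To see this, call an agent *balanced* if it has at least $k^{0.7}$ alive links and at least $k^{0.7}$ failed links to the reserved agents of its own cell. For a term of an equation in $J$, these links are never exposed. So balanced terms have parameters in the required interval.

Cells with fewer than $k^{0.8}$ agents contribute $o(h)$ agents per tile. The agents in other cells are unbalanced independently, each with probability $e^{-\Omega(k^{0.8})}$. The probability that some tile outside the outermost layer contains $\sqrt k$ such unbalanced agents is $e^{O(k)-\Omega(k^{1.3})}$. This proves the claim.

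In every case, a given pattern has at least $n\Delta/8^d$ misses with probability at most $2^{|J|}k^{-n\Delta/(4\cdot8^d)}$, where $|J|=O(nkm^d)$. Summing over patterns gives

$$\sum_{n\ge1}\exp\Big(O(nkm^d)-\frac{nk\log k}{4\cdot8^d\,m^{2d+1}}\Big)=e^{-\omega(k)},$$

because $\log k$ grows faster than every power of $m$. ∎

### C.4 Upper bounds

For a regular box, let $\nu(\lambda)$ be the dimension of the space of right null vectors supported in its core. For an irregular box, put $\nu(\lambda)=0$. This quantity depends only on the agents and link variables inside the box.

If there is no clean null vector, then $\nu(\lambda)$ is at most the number of agents within tile distance $2$ of a bad tile. Lemmas C.1 and C.2 therefore give

$$\sup_\lambda\mathbb E\,\nu(\lambda)\le kL^d\,e^{-(c-o(1))k}.\tag{17}$$

Fix a large $k$ and pack the torus with $n_b=(1+o_N(1))N/(kL^d)$ disjoint boxes. Let $V_0$ be the set of agents that do not lie in the core of a regular box. Using Cauchy–Schwarz for the irregular boxes,

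$$\limsup_{N\to\infty}\mathbb E|V_0|/N=O(m/L)+e^{-\omega(k)}=O(e^{-2k}).\tag{18}$$

No row of $\mathbf M-\lambda$ has nonzero entries in the cores of two regular boxes. A right null vector that vanishes on $V_0$ therefore splits into null vectors supported in single cores. Hence

$$\dim\ker(\mathbf M-\lambda)\le|V_0|+\sum_{i=1}^{n_b}\nu_i(\lambda),\tag{19}$$

where the $\nu_i$ are independent copies of $\nu$. For generic weights, take $\lambda=0$. Then Eqs. (2) and (17)–(19) give $n_D\le e^{-(c-o(1))k}$, which completes the proof of Theorem 4.1.

For equal weights and consensus, $\mathbf M$ is an integer matrix, so we may restrict $\lambda$ to the countable set of algebraic numbers. Eigenvectors with distinct eigenvalues are independent, so $\sum_\lambda\nu(\lambda)\le2kL^d$. Consequently,

$$\mathbb E\sup_\lambda\Big|\sum_i\big(\nu_i(\lambda)-\mathbb E\nu(\lambda)\big)\Big|\le\Big(n_b\sum_\lambda\mathbb E\,\nu(\lambda)^2\Big)^{1/2}\le2kL^d\sqrt{n_b}.$$

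For fixed $k$ this is $o(N)$. Eqs. (1) and (17)–(19) now give $n_D\le e^{-(c-o(1))k}$. Together with Section C.1, this proves Theorem 4.2. ∎
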